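\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dH}{\operatorname{dist}_H}
\newcommand{\dK}{\operatorname{dist}_K}

\begin{document}

\title[Lipschitz coordinates for definable multifunctions]{On Lipschitz coordinates for definable multifunctions and a \L ojasiewicz inequality with exponent two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tame geometry, multifunctions, \L ojasiewicz inequality, Kuratowski convergence, metric embeddings}
\subjclass{32B20, 03C64, 49J53, 54B20}

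\begin{abstract}
Let $F$ be a multifunction with closed values and $k$-dimensional domain, definable in an o-minimal structure on the real field. We construct a single-valued definable map $f$ into $\Rz^{2k+1}$ such that, for all $x,x'$, the distance between $f(x)$ and $f(x')$ is at most the Kuratowski distance between $F(x)$ and $F(x')$, and at least a constant times its square. No continuity, compactness or polynomial boundedness is assumed. Both the exponent $2$ and the dimension $2k+1$ are optimal. This strengthens the theorem of Denkowski and Pe\l szy\'nska on the Kuratowski distance and, for this distance, Walsberg's topological embedding theorem.
\end{abstract}

\maketitle

\section{Introduction}

We fix an arbitrary o-minimal structure on the field of real numbers, and the word \textit{definable} always refers to it. Our general references are \cite{vdD} and \cite{vdDM}.

\begin{dfn}
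A multifunction $F\colon\Rz^m\to\mathscr{P}(\Rz^n)$ is \textit{definable} if its graph $\Gamma_F=\{(x,y)\mid y\in F(x)\}$ is. It is \textit{closed} if all its values belong to the family $\mathcal{F}_n$ of closed subsets of $\Rz^n$. We write $\dom F=\{x\mid F(x)\neq\varnothing\}$ and assume that this set is nonempty.
\end{dfn}

Let $\dH$ be the Hausdorff distance and let $h\colon\Rz^n\to\mathbb{S}^n\setminus\{p\}$ be the inverse of the stereographic projection. As in \cite{DP}, the \textit{Kuratowski distance} is
\begin{equation}\label{dK}
\dK(K,L)=\dH\big(h(K)\cup\{p\},h(L)\cup\{p\}\big),\quad K,L\in\mathcal{F}_n.
\end{equation}
It makes $\mathcal{F}_n$ a compact metric space whose convergence is the Kuratowski convergence. On the nonempty closed subsets of a fixed ball it is bi-Lipschitz equivalent to $\dH$, because on this ball $h$ is bi-Lipschitz and stays away from $p$.

\begin{ex}\label{zeros}
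Assign to each real polynomial $P$ in $n$ variables, of degree at most $d$, the set $F(P)=P^{-1}(0)$. The coefficients of $P$ are poor coordinates for this set. Many polynomials have the same zeros, and the zeros may jump, as for $y^2+\varepsilon$. Even when they move continuously, their H\"older exponent gets worse as $d$ grows, as for $y^d-\varepsilon$ with $d$ odd. One would like to have finitely many semi-algebraic functions of $P$ that depend only on $F(P)$ and measure how far apart two such sets are.
\end{ex}

The central result of Denkowski and Pe\l szy\'nska, \cite[Theorem 6.3]{DP}, concerns two closed definable multifunctions $F,G$. It says that the function $d_K(F,G)(x,x')=\dK(F(x),G(x'))$ is definable, and continuous on $\dom F\times\dom G$ outside a set of smaller dimension. Its continuity part rests on \cite{DD}; a generic local Lipschitz property of tame multifunctions was proved by Daniilidis and Pang \cite{DsP}. The theorem is used in \cite{DP} to study \L ojasiewicz inequalities for multifunctions, a study completed by Kosiba \cite{K}. The exponents and flattening functions in these inequalities depend on the multifunction.

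The strongest global description of $d_K(F,F)$ that we know of follows from the work of Walsberg \cite{W}. He proved that the completion of a definable metric space is definable (for Hausdorff limits see also \cite{LS}), and that a separable definable metric space is definably homeomorphic to a definable subset of a Euclidean space. Together with the \L ojasiewicz inequality of \cite{vdDM}, this gives a definable map $f$ such that $\|f(x)-f(x')\|$ and $\dK(F(x),F(x'))$ bound each other through some moduli of continuity. The argument gives no control over these moduli, and it produces power functions only in polynomially bounded structures.

Our main result, Theorem \ref{main}, shows that the moduli can be chosen once and for all. For every closed definable $F$ with $\dim\dom F=k$ there are a definable map $f\colon\Rz^m\to\Rz^{2k+1}$ and a constant $c>0$ such that
\begin{equation}\label{two}
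c\,\dK(F(x),F(x'))^2\leq\|f(x)-f(x')\|\leq\dK(F(x),F(x'))
\end{equation}
for all $x,x'\in\Rz^m$. The exponent $2$ depends neither on $F$, nor on the dimensions, nor on the structure, which may contain the exponential function. In Section \ref{examples} we prove that $2$ and $2k+1$ cannot be lowered, and we find all pairs of rational exponents that can replace $1$ and $2$ in \eqref{two}.

General embedding theorems do not give \eqref{two}. That of Assouad \cite{A} requires the doubling property, which definable families of sets may lack (Remark \ref{doubling}). That of Hunt and Kaloshin \cite{HK} gives maps with H\"older inverse, but the exponent depends on the dimensions and the maps need not be definable.

The main step of the proof is Theorem \ref{key}, a two-point inequality valid for every continuous definable pseudometric on a compact set. It provides coordinates away from a set of smaller dimension. Near that set we use induction and an extension lemma (Section \ref{separation}). Multifunctions enter only in Section \ref{bounded}, through the cellular form of the Yomdin--Gromov lemma due to Binyamini and Novikov \cite{BN}.

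\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|$ for the $\ell_1$ norm. We use freely cell decomposition, definable choice, and the inequality $\dim(\overline{E}\setminus E)<\dim E$ for nonempty definable $E$. Recall also two consequences of the trivialization theorem \cite[Chapter 9]{vdD}. In a definable family $(E_b)$ the number of connected components is bounded, and the relation `$x$ and $x'$ lie in the same component of $E_b$' is definable in $(b,x,x')$.

\begin{lem}\label{limit}
Let $k\geq1$ and let $(S_\eta)_{\eta>0}$ be a definable family of subsets of $\Rz^N$ of dimension less than $k$. Let $S_0$ be the set of limits of sequences $s_\nu\in S_{\eta_\nu}$ with $\eta_\nu\to0$. Then $S_0$ is closed and definable, and $\dim S_0<k$.
\end{lem}
\begin{proof}
The set $E=\{(\eta,s)\mid\eta>0,\ s\in S_\eta\}$ has dimension at most $k$, and $\{0\}\times S_0=\overline{E}\cap\{\eta=0\}\subset\overline{E}\setminus E$.
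\end{proof}

It is a familiar idea that finitely many members of a tame family of test functions distinguish as much as the whole family does (see e.g. \cite{S}). We need a quantitative statement of this kind.

\begin{lem}\label{sampling}
Let $Q\subset\Rz^q$ be an open ball and $u_b\colon Q\to\Rz$ a definable family of functions. Assume that for each $b$ the gradient $\nabla u_b$ exists and has norm at least $1$ on a dense subset of $Q$. Then there are a finite set $E\subset Q$ and $c>0$ such that $\max_{a\in E}|u_b(a)|\geq c$ for all $b$.
\end{lem}
\begin{proof}
Let $U_b$ be the set of points of $Q$ near which $u_b$ is $\mathscr{C}^1$ and each function $|\partial_iu_b|-1/\sqrt q$ has constant sign (positive, negative or zero). These sets are open and dense in $Q$, and they form a definable family.

There is $r>0$ such that every $U_b$ contains an open ball of radius $r$. Otherwise we could choose $b(r)$ definably so that $U_{b(r)}$ contains no such ball. Every point of $Q$ would then be a limit of points of $Q\setminus U_{b(r)}$ as $r\to0$, contrary to Lemma \ref{limit}.

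Put $s=r/(2\sqrt q)$ and $E=Q\cap s\mathbb{Z}^q$. Fix $b$ and a ball of radius $r$ in $U_b$. By continuity $\|\nabla u_b\|\geq1$ on this ball. As the signs above are constant there, one index $i$ satisfies $|\partial_iu_b|\geq1/\sqrt q$ on the whole ball. The ball contains two points $a$ and $a+se_i$ of $E$, and $|u_b(a+se_i)-u_b(a)|\geq s/\sqrt q$. So we may take $c=s/(2\sqrt q)$.
\end{proof}

The next lemma is Whitney's projection argument, in the bi-Lipschitz form used in \cite{BFJ}.

\begin{lem}\label{projection}
If $X\subset\Rz^q$ is definable and $\dim X\leq k$, then there are a linear map $L\colon\Rz^q\to\Rz^{2k+1}$ and $c>0$ such that $\|Lu-Lu'\|\geq c\|u-u'\|$ for $u,u'\in X$.
\end{lem}
\begin{proof}
We may assume $q>2k+1$. Let $\Sigma$ be the closure of the set of vectors $(u-u')/\|u-u'\|$, where $u\neq u'$ run over $X$. Then $\Sigma=-\Sigma$ and $\dim\Sigma\leq2k<q-1$, so there is a unit vector $v\notin\Sigma$. The orthogonal projection onto $v^\perp$ has no zero on the compact set $\Sigma$, hence it is bi-Lipschitz on $X$. We conclude by induction on $q$.
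\end{proof}

Finally, we quote the $\mathscr{C}^1$ case of the main theorem of \cite{BN}. A \textit{basic cell} in $\Rz^l$ is a product of $l$ factors, each equal to $(0,1)$ or $\{0\}$.

\begin{thm}[\cite{BN}]\label{cellular}
Every definable subset of $(0,1)^l$ is the union of the images of finitely many definable $\mathscr{C}^1$ maps with bounded derivatives, defined on basic cells in $\Rz^l$, with the following property: the $i$-th component of each map depends only on the first $i$ variables and is strictly increasing in the $i$-th one.
\end{thm}

\section{A \L ojasiewicz inequality for definable pseudometrics}

In this section $A\subset\Rz^N$ is a compact definable set of dimension $k\geq1$, and $\delta\colon A\times A\to[0,+\infty)$ is a continuous definable pseudometric. Thus $\delta$ is symmetric, vanishes on the diagonal and satisfies the triangle inequality. All topological notions refer to the Euclidean topology. We put
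$$
B(a,r)=\{x\in A\mid\delta(a,x)\leq r\},\qquad\delta(x,S)=\inf_{s\in S}\delta(x,s).
$$
Let $\Delta$ be the $\ell_1$ diameter of $A$. We use the $\ell_1$ norm because it is additive on each of the $2^N$ closed orthants of $\Rz^N$.

Our aim is to bound $\delta(x,x')$ from below by $|x-x'|$ times the $\delta$-distance from $x$ to a set of smaller dimension. We first do so for pairs that can be joined by a small connected set.

\begin{dfn}
Two points $x,x'\in A$ are \textit{linked} if, for some $a\in A$, they lie in the same connected component of $B(a,2\delta(x,x'))$.
\end{dfn}

This relation is symmetric and definable. It is also closed. Indeed, given a convergent sequence of linked pairs, we may assume that the centres converge, and that the corresponding components converge in the Hausdorff metric. Their limit is connected, contains the limit pair, and lies in the required ball since $\delta$ is continuous.

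\begin{lem}\label{descent}
There is a nonempty compact definable set $S\subset A$ with $\dim S<k$ such that
$$
\delta(x,S)\,|x-x'|\leq4\Delta\,\delta(x,x')\quad\text{whenever $x,x'$ are linked.}
$$
\end{lem}
\begin{proof}
For $\eta>0$ let $A_\eta$ be the set of points $x\in A$ linked to some $x'$ with $|x-x'|\geq\eta$. For $x\in A_\eta$ put
$$
\lambda_\eta(x)=\min\left\{\frac{\delta(x,x')}{|x-x'|}\ \Big|\ x'\text{ is linked to }x,\ |x-x'|\geq\eta\right\}.
$$
The minimum exists because the relation is closed. Choose a minimizer $T_\eta(x)$, definably in $(\eta,x)$. By symmetry,
\begin{equation}\label{decrease}
T_\eta(x)\in A_\eta\quad\text{and}\quad\lambda_\eta(T_\eta(x))\leq\lambda_\eta(x).
\end{equation}
For a closed orthant $O$ let $P_{\eta,O}=\{x\in A_\eta\mid T_\eta(x)-x\in O\}$. Let $S_\eta$ be the union over all $O$ of the relative boundaries $\overline{P_{\eta,O}}\cap\overline{A\setminus P_{\eta,O}}$. A point of such a boundary lies in $\overline{E}\setminus E$ for $E=P_{\eta,O}$ or for $E=A\setminus P_{\eta,O}$. Hence $\dim S_\eta<k$.

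We claim that for each $x\in A_\eta$ there is $s\in S_\eta$ with
\begin{equation}\label{near}
\delta(x,s)\leq4\Delta\,\lambda_\eta(x).
\end{equation}
Choose $O$ with $x\in P:=P_{\eta,O}$, and put $x_0=x$, $x_{i+1}=T_\eta(x_i)$. As long as $x_0,\dots,x_{j-1}\in P$, the first $j$ steps lie in $O$, and so
$$
j\eta\leq\sum_{i<j}|x_{i+1}-x_i|=|x_j-x_0|\leq\Delta.
$$
Thus there is a first $j\geq1$ with $x_j\notin P$. For this $j$, the last display and \eqref{decrease} give
$$
\sum_{i<j}\delta(x_i,x_{i+1})=\sum_{i<j}\lambda_\eta(x_i)|x_{i+1}-x_i|\leq\Delta\,\lambda_\eta(x).
$$
The points $x_{j-1}\in P$ and $x_j\notin P$ are linked. They therefore lie in a connected subset of $A$ of $\delta$-diameter at most $4\delta(x_{j-1},x_j)$. This subset contains a point $s$ of the relative boundary of $P$, and the triangle inequality gives \eqref{near}.

Let $S$ be the limit set $S_0$ of Lemma \ref{limit}, with one point of $A$ added. If $x\neq x'$ are linked, then for every $\eta\leq|x-x'|$ we have $x\in A_\eta$ and $\lambda_\eta(x)\leq\delta(x,x')/|x-x'|$. It remains to let $\eta\to0$ in \eqref{near} and use the compactness of $A$.
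\end{proof}

Next we show that linked pairs cannot be avoided.

\begin{lem}\label{many}
There is an integer $M$ such that among any $2^M$ distinct points of $A$ some two are linked.
\end{lem}
\begin{proof}
For $a\in A$ let $\Lambda_a$ be the set of points at which $\delta(a,\cdot)$ has a local minimum on $A$, not necessarily strict. These sets form a definable family. Let $M$ bound the number of their connected components. Each value of $\delta(a,\cdot)$ on $\Lambda_a$ is its minimum over a member of a countable base of $A$. So there are only countably many such values, and $\delta(a,\cdot)$ is constant on each component of $\Lambda_a$.

Every component $C$ of a ball $B(a,r)$ contains a component of $\Lambda_a$. Indeed, $C$ is compact and open in $B(a,r)$, so a point minimizing $\delta(a,\cdot)$ on $C$ belongs to $\Lambda_a$. The component of $\Lambda_a$ through this point lies in $B(a,r)$, hence in $C$.

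Let now $Y_0\subset A$ have $2^M$ points. For $i=1,\dots,M$ let $r_i$ be the $\delta$-diameter of $Y_{i-1}$, and choose $y_i\in Y_{i-1}$ and $Y_i\subset Y_{i-1}\setminus\{y_i\}$ so that
$$
\#Y_i\geq\tfrac12\#Y_{i-1}\quad\text{and}\quad\delta(y_i,y)\geq r_i/2\ \text{ for all }y\in Y_i.
$$
If $r_i=0$, it suffices to remove any point, since $\#Y_{i-1}\geq2$. If $r_i>0$, take two points at distance $r_i$. Every point of $Y_{i-1}$ is at distance at least $r_i/2$ from one of them, so one of the two can serve as $y_i$. Finally, choose $a=y_{M+1}\in Y_M$. The points $y_1,\dots,y_{M+1}$ are distinct, and for $i<j$,
\begin{equation}\label{spread}
\max\{\delta(a,y_i),\delta(a,y_j)\}\leq r_i\leq2\delta(y_i,y_j).
\end{equation}

Let $C_i$ be the component of $B(a,\delta(a,y_i))$ containing $y_i$. Two of these $M+1$ sets, say $C_i$ and $C_j$, contain the same component of $\Lambda_a$. Then $C_i\cup C_j$ is connected, and by \eqref{spread} it lies in $B(a,2\delta(y_i,y_j))$. Thus $y_i$ and $y_j$ are linked.
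\end{proof}

We combine the two lemmas by colouring points according to the lengths of chains, as in the classical theorems of Gallai--Roy and Mirsky.

\begin{thm}\label{key}
There are a nonempty compact definable set $S\subset A$ with $\dim S<\dim A$ and a finite partition of $A$ into definable sets such that
$$
\delta(x,x')\geq\frac{1}{5\Delta}\,\delta(x,S)\,|x-x'|
$$
whenever $x$ and $x'$ belong to the same piece.
\end{thm}
\begin{proof}
After a dilation we may assume $\Delta=1$. Take $S$ from Lemma \ref{descent} and put $\rho=\delta(\cdot,S)$. For a closed orthant $O$ write $x\to_Ox'$ if
$$
x'-x\in O\quad\text{and}\quad5\delta(x,x')<\rho(x)|x-x'|.
$$
Consider a chain $x_0\to_Ox_1\to_O\dots\to_Ox_l$. Its steps are nonzero vectors of $O$, so its points are distinct. Let $R=\max_i\rho(x_i)$. Adding the inequalities along the chain, we obtain for $i<j$
$$
5\delta(x_i,x_j)<R|x_i-x_j|\leq R.
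$$
Since $|\rho(x_i)-\rho(x_j)|\leq\delta(x_i,x_j)$, it follows that $\rho(x_i)\geq4R/5$ for all $i$. Therefore $4\delta(x_i,x_j)<\rho(x_i)|x_i-x_j|$ for $i<j$. By Lemma \ref{descent}, no two points of the chain are linked. By Lemma \ref{many}, $l<2^M$.

Let $l_O(x)\geq0$ be the greatest length of such a chain starting at $x$. Because the lengths are bounded, $l_O$ is a definable function with finitely many values. Moreover, $x\to_Ox'$ implies $l_O(x)>l_O(x')$. Partition $A$ according to the values of all the functions $l_O$. If $x,x'$ lie in the same piece, then $x\to_Ox'$ fails for every $O$. Taking an orthant that contains $x'-x$, we get the assertion.
\end{proof}

\begin{rem}
Theorem \ref{key} is a metric counterpart of the estimate $\|\nabla\varphi(y)\|\leq C/\operatorname{dist}(y,Z)$, which holds for a bounded definable function $\varphi$ and a suitable nowhere dense set $Z$ (cf. \cite{KP}). The partition is necessary. To see this, let $A=[0,1]\times\{0,1\}$ and let $\delta$ be induced by the map $(t,i)\mapsto(t,it^2)\in\Rz^2$. For $x=(t,0)$ and $x'=(t,1)$ we have $\delta(x,x')=t^2$ and $|x-x'|=1$, whereas for any finite $S$ we have $\delta(x,S)\geq t$ when $t$ is small.
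\end{rem}

\section{Separation by Lipschitz maps}\label{separation}

By a \textit{modulus} we mean a definable, continuous, concave, strictly increasing function $\omega\colon[0,+\infty)\to[0,+\infty)$ with $\omega(0)=0$. The basic example is $\omega(t)=t$.

In this section $A\subset\Rz^N$ is a compact definable set and $D$ is a definable pseudometric on $A$ such that
\begin{equation}\label{dominated}
D(x,x')\leq\|x-x'\|,\quad x,x'\in A.
\end{equation}
We fix a modulus $\omega$ and put $\delta=\omega\circ D$ and $\mu=D\cdot\delta$. As $\omega$ is subadditive, $\delta$ is a continuous definable pseudometric.

\begin{dfn}
Let $P\subset A$ be definable. A definable map $g\colon P\to\Rz^q$ is \textit{admissible} if $\|g(x)-g(x')\|\leq C\delta(x,x')$ on $P\times P$ for some $C$. It \textit{separates} a set $W\subset P\times P$ if $\|g(x)-g(x')\|\geq c\mu(x,x')$ on $W$ for some $c>0$. The set $P$ is \textit{good} if some admissible map on $P$ separates $P\times P$.
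\end{dfn}

If admissible maps $g_1,\dots,g_l$ separate $W_1,\dots,W_l$ respectively, then $(g_1,\dots,g_l)$ is admissible and separates $W_1\cup\dots\cup W_l$.

We want to pass from a good set to the pairs of points close to it. An arbitrary Lipschitz extension will not do, since moving a point to the good set may change the extension by much more than $\mu$. We use instead the McShane extensions of several linear combinations of the coordinates.

\begin{lem}\label{extension}
If $S\subset A$ is nonempty and good, then some admissible map on $A$ separates
$$
W_S=\{(x,x')\in A\times A\mid\delta(x,S)+\delta(x',S)\leq\delta(x,x')/6\}.
$$
\end{lem}
\begin{proof}
Take a definable map $g\colon S\to\Rz^q$ and $c_0>0$ with
$$
c_0\mu(z,z')\leq\|g(z)-g(z')\|\leq\delta(z,z'),\quad z,z'\in S.
$$
The map $g$ is uniformly continuous, so it extends definably to $\overline{S}$ with the same inequalities. We may thus assume that $S$ is compact. For $a$ in the ball $Q=\{a\in\Rz^q\mid\|a\|<1/2\}$ and $x\in A$ put
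$$
H_a(x)=\max_{z\in S}\big(\langle a,g(z)\rangle-\delta(x,z)\big).
$$
This function is definable in $(a,x)$, and $|H_a(x)-H_a(x')|\leq\delta(x,x')$. So every $H_a$ is admissible.

Let $z$ realize the maximum, and let $z_0\in S$ realize $\delta(x,S)$. Then
$$
\delta(x,z)\leq\delta(x,z_0)+\tfrac12\delta(z,z_0)\leq\tfrac32\delta(x,z_0)+\tfrac12\delta(x,z),
$$
whence $\delta(x,z)\leq3\delta(x,S)$. Also $H_{a'}(x)\geq H_a(x)+\langle a'-a,g(z)\rangle$ for all $a'\in Q$. Hence $\nabla_aH_a(x)=g(z)$ whenever this gradient exists, which for fixed $x$ is the case on an open dense subset of $Q$.

Now take $(x,x')\in W_S$ with $\mu(x,x')>0$; the other pairs impose no condition. Let $z,z'$ realize $H_a(x),H_a(x')$ respectively. We have just seen that
$$
\delta(x,z)+\delta(x',z')\leq\delta(x,x')/2.
$$
In particular $D(x,z)$ and $D(x',z')$ are at most $T:=D(x,x')$. By concavity $t/T\leq\omega(t)/\omega(T)$ for $0\leq t\leq T$, so we also have
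$$
D(x,z)+D(x',z')\leq D(x,x')/2.
$$
The triangle inequalities for $\delta$ and $D$ now give $\mu(z,z')\geq\mu(x,x')/4$. Thus $\|g(z)-g(z')\|\geq c_0\mu(x,x')/4$, and the definable family
$$
u_{(x,x')}(a)=\frac{4\,(H_a(x)-H_a(x'))}{c_0\,\mu(x,x')},\quad a\in Q,
$$
satisfies the assumptions of Lemma \ref{sampling}. If $E$ is the finite set given by that lemma, then $(H_a)_{a\in E}$ separates $W_S$.
\end{proof}

\begin{lem}\label{union}
A finite union of good sets is good.
\end{lem}
\begin{proof}
It suffices to find, for each nonempty good set $P$, an admissible map on $A$ separating $P\times A$. Lemma \ref{extension} deals with the pairs in $W_P$. If $x\in P$ and $(x,x')\notin W_P$, then
$$
\delta(x',P)-\delta(x,P)>\delta(x,x')/6.
$$
Since $D$ is bounded, the admissible function $\delta(\cdot,P)$ separates the set of these pairs.
\end{proof}

\begin{thm}\label{abstract}
The set $A$ is good.
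\end{thm}
\begin{proof}
We argue by induction on $\dim A$. Points are good, hence so are finite sets. Let $\dim A\geq1$, and take the set $S$ and the partition given by Theorem \ref{key} for $\delta$. By the induction hypothesis $S$ is good. In view of Lemma \ref{union}, we only have to show that each piece $P$ is good.

Put $\rho=\delta(\cdot,S)$, $R=\max_{x\in A}|x|$ and
$$
\Theta(x)=(\rho(x),\rho(x)x)\in\Rz^{1+N},\quad x\in P.
$$
We use twice the identity
\begin{equation}\label{product}
\rho(x)x-\rho(x')x'=\rho(x)(x-x')+(\rho(x)-\rho(x'))x'.
\end{equation}
By Theorem \ref{key}, for $x,x'\in P$ its right-hand side has $\ell_1$ norm at most $(5\Delta+R)\delta(x,x')$. So $\Theta$ is admissible.

Now let $(x,x')\in(P\times P)\setminus W_S$. By symmetry we may assume $\rho(x)>\delta(x,x')/12$. Then \eqref{dominated} and \eqref{product} give
$$
\tfrac1{12}\,\mu(x,x')\leq\rho(x)|x-x'|\leq(1+R)\,|\Theta(x)-\Theta(x')|.
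$$
Thus $\Theta$ separates $(P\times P)\setminus W_S$. The remaining pairs are separated by the map of Lemma \ref{extension}.
\end{proof}

\section{Multifunctions with bounded values}\label{bounded}

Let $G\colon\Rz^m\to\mathscr{P}(\Rz^l)$ be a definable multifunction whose values are nonempty, compact and contained in one ball. The function $\dH(G(x),G(x'))$ is definable by \cite[Theorem 5.4]{DP}. We show that it satisfies \eqref{dominated} after a change of parameters, which need not be continuous. For $m=1$ this is close to the desingularization theorem of Daniilidis and Drusvyatskiy \cite{DDr}. In general it follows quickly from Theorem \ref{cellular}.

\begin{prop}\label{upper}
There is a bounded definable map $\Phi\colon\Rz^m\to\Rz^N$ such that
$$
\dH(G(x),G(x'))\leq\|\Phi(x)-\Phi(x')\|,\quad x,x'\in\Rz^m.
$$
\end{prop}
\begin{proof}
Identify $\Rz^m$ with $(0,1)^m$ by a semi-algebraic bijection. After a similarity of $\Rz^l$ we have $\Gamma_G\subset(0,1)^{m+l}$. The maps given by Theorem \ref{cellular} for $\Gamma_G$ have the form
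$$
U_j\times V_j\ni(u,v)\mapsto(\varphi_j(u),\psi_j(u,v))\in\Gamma_G,
$$
where $U_j\subset\Rz^m$ and $V_j\subset\Rz^l$ are basic cells. Each $\varphi_j$ is injective by its triangular form. The maps $\psi_j$ have a common Lipschitz constant $C$, as basic cells are convex. Put $\Phi_j(x)=(1,\varphi_j^{-1}(x))$ for $x\in\varphi_j(U_j)$, and $\Phi_j(x)=0$ otherwise.

Suppose that $x$ and $x'$ belong to exactly the same sets $\varphi_j(U_j)$. Any $y\in G(x)$ can be written as $\psi_j(\varphi_j^{-1}(x),v)$ for some $j$ and $v\in V_j$. Then $y'=\psi_j(\varphi_j^{-1}(x'),v)$ lies in $G(x')$, and $\|y-y'\|\leq C\|\Phi_j(x)-\Phi_j(x')\|$. By symmetry,
$$
\dH(G(x),G(x'))\leq C\max_j\|\Phi_j(x)-\Phi_j(x')\|.
$$
For all other pairs this maximum is at least $1$, while the Hausdorff distance is bounded. So a large multiple of $(\Phi_j)_j$ has the required property.
\end{proof}

\begin{thm}\label{Hausdorff}
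For every modulus $\omega$ there are a definable map $g\colon\Rz^m\to\Rz^q$ and constants $c,C>0$ such that, for all $x,x'\in\Rz^m$,
$$
c\,t\,\omega(t)\leq\|g(x)-g(x')\|\leq C\omega(t),\quad\text{where }t=\dH(G(x),G(x')).
$$
\end{thm}
\begin{proof}
Take $\Phi$ from Proposition \ref{upper}. Since $\Phi(x)$ determines $G(x)$, the formula
$$
D(\Phi(x),\Phi(x'))=\dH(G(x),G(x'))
$$
gives a definable pseudometric on $\Phi(\Rz^m)$ satisfying \eqref{dominated}. It is Lipschitz, so it extends to a definable pseudometric on the compact set $A=\overline{\Phi(\Rz^m)}$, and \eqref{dominated} still holds. By Theorem \ref{abstract}, some admissible map on $A$ separates $A\times A$. We compose this map with $\Phi$.
\end{proof}

\section{Closed multifunctions and the Kuratowski distance}

We can now prove the main result. Inequality \eqref{two} is the case $\omega(t)=t$.

\begin{thm}\label{main}
Let $F\colon\Rz^m\to\mathscr{P}(\Rz^n)$ be a closed definable multifunction, let $k=\dim\dom F$, and let $\omega$ be a modulus. Then there are a definable map $f\colon\Rz^m\to\Rz^{2k+1}$ and $c>0$ such that, for all $x,x'\in\Rz^m$,
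$$
c\,t\,\omega(t)\leq\|f(x)-f(x')\|\leq\omega(t),\quad\text{where }t=\dK(F(x),F(x')).
$$
\end{thm}
\begin{proof}
The multifunction $G(x)=h(F(x))\cup\{p\}$ is definable, and its values are nonempty compact subsets of $\mathbb{S}^n$. By \eqref{dK} and Theorem \ref{Hausdorff}, there is a definable map $g\colon\Rz^m\to\Rz^q$ satisfying both inequalities up to constants. The upper bound shows that $g$ is constant outside $\dom F$. Hence $\dim g(\Rz^m)\leq k$. Let $L$ be the linear map given by Lemma \ref{projection} for $g(\Rz^m)$, and take for $f$ a small positive multiple of $L\circ g$.
\end{proof}

In the setting of \cite[Theorem 6.3]{DP} this reads as follows.

\begin{cor}\label{pair}
Let $F\colon\Rz^m\to\mathscr{P}(\Rz^n)$ and $G\colon\Rz^l\to\mathscr{P}(\Rz^n)$ be closed definable multifunctions whose domains have dimension at most $k$. Then there are definable maps $f\colon\Rz^m\to\Rz^{2k+1}$, $g\colon\Rz^l\to\Rz^{2k+1}$ and $c>0$ such that
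$$
c\,d_K(F,G)(x,x')^2\leq\|f(x)-g(x')\|\leq d_K(F,G)(x,x')
$$
on the whole of $\Rz^m\times\Rz^l$. The restrictions of $F$ and $f$ to any set have the same points of continuity, and likewise for $G$ and $g$.
\end{cor}
\begin{proof}
Consider the multifunction on $\Rz\times\Rz^m\times\Rz^l$ equal to $F(x)$ at $(0,x,0)$, to $G(x')$ at $(1,0,x')$, and empty elsewhere. Both assertions follow from \eqref{two} for this multifunction.
\end{proof}

A definable map is continuous outside a subset of its domain of smaller dimension, so Corollary \ref{pair} contains the generic continuity of $d_K(F,G)$. The theorem also describes the space of all Kuratowski limits of values of $F$.

\begin{cor}
Let $F$ and $k$ be as in Theorem \ref{main}, and let $\mathcal{A}$ be the closure of $\{F(x)\mid x\in\Rz^m\}$ in $(\mathcal{F}_n,\dK)$.
\begin{enumerate}
\item There is a Lipschitz homeomorphism of $\mathcal{A}$ onto a compact definable subset of $\Rz^{2k+1}$ whose inverse is H\"older with exponent $1/2$.
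\item For every $\theta\in(0,1)$ there is a homeomorphism of a compact polyhedron in $\Rz^{2k+1}$ onto $\mathcal{A}$ which is H\"older with exponent $\theta$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Theorem \ref{main} with $\omega(t)=t^\alpha$, where $\alpha\in(0,1]$ is rational. The map $F(x)\mapsto f(x)$ is well defined and extends by continuity to the compact space $\mathcal{A}$, with the same inequalities. It is therefore a homeomorphism onto $X=\overline{f(\Rz^m)}$, and its inverse is H\"older with exponent $1/(1+\alpha)$. For $\alpha=1$ we get (1).

For (2) choose $\alpha$ with $1/(1+\alpha)\geq\theta$. By Paw\l ucki's theorem \cite{P}, a compact definable subset of $\Rz^q$ is the image of a compact polyhedron in $\Rz^q$ under a definable homeomorphism that has a $\mathscr{C}^1$ extension to a neighbourhood of the polyhedron. Such a homeomorphism onto $X$ is Lipschitz, and we compose it with the inverse above.
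\end{proof}

\begin{rem}
If $f$ satisfies \eqref{two}, then the strong pre-image $Z_a=\{x\mid F(x)=F(a)\}$ of \cite{DP} is the fibre $f^{-1}(f(a))$. On any set, an inequality $\|f(x)-f(a)\|\geq C\operatorname{dist}(x,Z_a)^\ell$ implies the same inequality for $\dK(F(x),F(a))$, and the converse holds with $2\ell$ in place of $\ell$ and another constant. Thus a single definable map determines, at all points $a$ at once, whether $F$ satisfies a \L ojasiewicz inequality, and it gives the exponent up to a factor of $2$.
\end{rem}

\section{Examples and optimality}\label{examples}

\begin{ex}
For the multifunction of Example \ref{zeros} we obtain semi-algebraic coordinates on the family of real zero sets of polynomials of degree at most $d$ in $n$ variables. They are Lipschitz functions of the set. If they differ by at most $\varepsilon$ for two sets, then these sets are at Kuratowski distance at most $C\sqrt\varepsilon$, where $C$ depends on $n$ and $d$ but the exponent does not. Theorem \ref{main} applies equally to the three multifunctions considered in \cite[Section 7]{DP}: the nearest points in a closed definable set, the tangent cones of a definable set, and the Clarke subgradient of a definable locally Lipschitz function.
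\end{ex}

One semi-algebraic example shows that Theorem \ref{main} is sharp for every modulus. Let $F_0$ be empty outside $[0,1]^2$, and put
$$
F_0(s,t)=([0,1]\times\{0\})\cup\{(s,t)\}\subset\Rz^2,\quad(s,t)\in[0,1]^2.
$$
On the square, $F_0$ is Lipschitz for the Hausdorff distance, and
\begin{equation}\label{bump}
\dH(F_0(s,t),F_0(s',t))=\min\{t,|s-s'|\}.
\end{equation}
Here $\dH$ and $\dK$ are bi-Lipschitz equivalent, and $\omega(\lambda t)\leq\lambda\omega(t)$ for $\lambda\geq1$. So working with $\dH$ affects only the constants.

\begin{prop}\label{sharp}
Let $\omega$ be a modulus and $f\colon[0,1]^2\to\Rz^q$ a definable map with $\|f(x)-f(x')\|\leq C\omega(\dH(F_0(x),F_0(x')))$ for all $x,x'$. Then there is $C'$ such that for each $t=1/j$, $j=1,2,\dots$, some points $x,x'$ satisfy
$$
\dH(F_0(x),F_0(x'))=t\quad\text{and}\quad\|f(x)-f(x')\|\leq C't\,\omega(t).
$$
\end{prop}
\begin{proof}
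By \eqref{bump}, each component of the curve $s\mapsto f(s,t)$ is continuous and has oscillation at most $C\omega(t)$. By o-minimality, the number of its intervals of monotonicity is bounded independently of $t$. Hence the curve has length at most $C'\omega(t)$. One of the $j$ intervals $[it,(i+1)t]$ therefore contributes at most $C't\,\omega(t)$ to this length. We take $x=(it,t)$ and $x'=((i+1)t,t)$.
\end{proof}

\begin{cor}
For positive rational numbers $\alpha,\beta$ the following are equivalent:
\begin{enumerate}
\item for every closed definable multifunction $F$ there are a definable map $f$ into some Euclidean space and $c,C>0$ such that, for all $x,x'$,
$$
c\,\dK(F(x),F(x'))^\beta\leq\|f(x)-f(x')\|\leq C\dK(F(x),F(x'))^\alpha;
$$
\item $\alpha\leq1$ and $\beta\geq\alpha+1$.
\end{enumerate}
In particular (1) forces $\beta/\alpha\geq2$, with equality only for the exponents of \eqref{two}.
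\end{cor}
\begin{proof}
As $\dK$ is bounded, (2) implies (1) by Theorem \ref{main} with $\omega(t)=t^\alpha$. Conversely, apply (1) to $F_0$. If $\alpha>1$, then $f$ is H\"older on the square with an exponent greater than $1$, hence constant there. This contradicts the lower bound. So $\alpha\leq1$, and Proposition \ref{sharp} gives $t^\beta=O(t^{\alpha+1})$ along $t=1/j\to0$. Thus $\beta\geq\alpha+1$.
\end{proof}

\begin{rem}\label{doubling}
By \eqref{bump}, the $j+1$ sets $F_0(i/j,1/j)$, $i=0,\dots,j$, are at distance exactly $1/j$ from one another. The family of values of $F_0$ is therefore not doubling. It has no bi-Lipschitz embedding into a Euclidean space, definable or not.
\end{rem}

\begin{ex}
The dimension $2k+1$ is optimal too. For $k\geq1$ let $X$ be the $k$-skeleton of a simplex of dimension $2k+2$. Put $F(x)=\{x\}$ for $x\in X$ and $F(x)=\varnothing$ otherwise. Any map satisfying the inequalities of Theorem \ref{main} is continuous and injective on $X$. By the van Kampen--Flores theorem \cite[Theorem 5.1.1]{M}, there is no continuous injection of $X$ into $\Rz^{2k}$.
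\end{ex}

\end{document}
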